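# The Least Prediction Error of Signal Matrix Models and Shapiro's Cyclic Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven predictive control forecasts $T_f$ future outputs from a window of $T_p$ past inputs and outputs. For noise-free model data, white measurement noise and a window that determines the state, Smith, Abdalmoaty and Yin give the best linear unbiased predictor. This paper asks how small its noise-normalised mean-square error can be, per pole, over undamped plants of any order and any number of outputs. The infimum depends only on $\tau=T_f/T_p$ and is the best constant in a matrix form of Shapiro's cyclic inequality. It equals the parameter-counting value $\tau$ if and only if $\tau$ is an integer. For $T_p=2T_f$ it equals $0.49456\ldots$, half of Drinfeld's constant. As $\tau\to0$ it exceeds $\tau\ln2$ by a term of exact order $\tau^{3/2}$. The same estimates give the limit of Diananda's scalar cyclic constants and their rate of convergence.

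## I. Introduction

A predictive controller built on a Signal Matrix Model (SMM) sees the plant through a finite window of noisy measurements. Smith, Abdalmoaty and Yin [1] derive the best linear unbiased estimate (BLUE) of the future outputs from this window, and express its covariance through factors of the data matrices. For Gaussian noise and an unrestricted initial state, no other predictor has a smaller worst-case mean-square error. The remaining question is how small this error can be made by a favourable plant or a good choice of sensors.

Undamped plants, whose poles all lie on the unit circle, are the natural test case. Their initial conditions never die out, yet their poles contribute nothing to the Bode integral. Fitting $n$ initial conditions to $T_p$ samples suggests an error of $n/T_p$ noise variances per predicted step, or $nT_f/T_p$ in total. For a fixed undamped plant with simple poles this count is correct as $T_p\to\infty$. See [2] and [3, Thm. 2.1] for one output and one step.

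Less is known uniformly over plants. Ostrovskii [4] gives order-optimal upper bounds on the noise gain of scalar one-sided filters. Totik and Varjú (see [5]) show that $n$ unimodular zeros force a monic polynomial of degree $T$ to have peak gain at least $1+cn/T$, for some $c>0$. The lower bounds of He et al. [6] concern a different source of error, namely noise in the model data.

We show that the least error is governed by the cyclic sums of Shapiro [7] and Diananda [8], with matrices in place of numbers. Under the assumptions of Section II, and allowing any order and any number of outputs, this has three consequences for undamped plants.

- The count $nT_f/T_p$ is a universal lower bound exactly when $T_p$ divides $T_f$.
- For $T_p=2T_f$ the count must be multiplied by Drinfeld's constant $0.98913\ldots$, and the resulting bound is sharp.
- For long windows the best factor approaches $\ln2$ at the exact rate $\sqrt{T_f/T_p}$.

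The closest earlier results are the scalar theorems of Drinfeld [9] and Sadov [10], which are stated in Section II-B. Choudhury and Sivakumar [11] prove trace versions of Shapiro's inequality for short cycles. We borrow Drinfeld's pairing argument and his idea of joining growing and decaying sequences. Our first-order lower bound is the determinant analogue of Sadov's, and no novelty is claimed for it. It gives a correction of relative order $T_f/T_p$ only. Reaching $\sqrt{T_f/T_p}$ requires a further argument.

### A. Notation

Inequalities between symmetric matrices are in the semidefinite order. For $n\times n$ matrices we write $\operatorname{Tr}X=\frac1n\operatorname{tr}X$, and for symmetric $X$ we write $\|X\|=(\operatorname{Tr}X^2)^{1/2}$. The Kronecker product is $\otimes$.

## II. Data-Driven Prediction

### A. Problem Formulation

The plant is linear and time-invariant, with a minimal realisation $(A,B,C,D)$ of order $n$ and invertible $A$. The realisation is used only for analysis. As in [1], the model data are noise-free and persistently exciting. The inputs are known deterministic signals. The outputs in the past window are measured with i.i.d. zero-mean noise of covariance $\Sigma_v>0$.

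For integers $s\le t$ define
$$
Q_t=(A^t)^\top C^\top\Sigma_v^{-1}CA^t,\qquad W[s,t)=\sum_{s\le j<t}Q_j .
$$
Shifting all time indices by $k$ applies the congruence $X\mapsto(A^k)^\top XA^k$. We assume that $W[0,T_p)>0$, so that the window determines the state.

Let $\hat y_f$ be the predictor of [1, Thm. 6], which is the BLUE of the next $T_f$ noise-free outputs $y_f$. Its normalised mean-square error is
$$
J=J(T_p,T_f)=\mathcal E\left\{(\hat y_f-y_f)^\top(I_{T_f}\otimes\Sigma_v^{-1})(\hat y_f-y_f)\right\}.
$$
The next lemma is standard estimation theory. All proofs are in the Appendix.

**Lemma 1.** *The error is*
$$
J=\operatorname{tr}\left(W[0,T_p)^{-1}\,W[T_p,T_p+T_f)\right).\tag{1}
$$
*If the noise is Gaussian then, for every predictor using the same window, the supremum of the normalised mean-square error over all initial states is at least $J$. This includes biased and nonlinear predictors.*

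In particular, with noise-free model data $J$ does not depend on the experiment that produced them. It depends only on the pair $(A,Q_0)$. Every pair with $A$ invertible, $Q_0\ge0$ and $W[0,T_p)>0$ arises from a minimal plant: take $B=I$, $C=Q_0^{1/2}$ and $\Sigma_v=I$.

We measure the mean growth of the plant over one window by
$$
\xi=\frac{2T_p}{n}\ln|\det A| .
$$
Undamped plants have $\xi=0$.

**Problem 2 (Least prediction error).** *Given $T_p$, $T_f$ and $\xi$, find the infimum of $J/n$ over all plants with growth $\xi$, of any order and with any number of outputs.*

### B. Cyclic Sums

Diananda's constants are
$$
b_k=\inf\ \frac kL\sum_{i=0}^{L-1}\frac{x_{i+k}}{x_i+\dots+x_{i+k-1}},\tag{2}
$$
where the infimum is over all $L$ and all positive $L$-periodic sequences. Constant sequences give the value 1, and Shapiro's question [7] amounts to asking whether $b_2=1$.

Let $\psi$ be the largest convex function on $\mathbb R$ satisfying
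$$
\psi(\xi)\le\min\left\{\frac{e^\xi}{2},\ \frac{e^\xi}{1+e^{\xi/2}}\right\}.\tag{3}
$$
Drinfeld [9] proved that $b_2=\gamma$, where $\gamma=2\psi(0)=0.98913\ldots$. Sadov [10] proved that
$$
b_k\ge k(2^{1/k}-1)\qquad\text{and}\qquad \ln2\le\inf_k b_k<0.9305 .\tag{4}
$$
These are the best published bounds for large $k$ that we know of. Our proofs use neither result, apart from the numerical value of $\gamma$.

## III. Least Multi-step Prediction Error

### A. Reduction to Ring Plants

Let $\rho>0$, and let $X_i\ge0$, $i\in\mathbb Z$, be $d\times d$ matrices with $X_{i+L}=\rho^{2L}X_i$. Assume that any $T_p$ consecutive matrices have a positive definite sum.

The associated *ring plant* has state $(x_0,\dots,x_{L-1})$, with $x_i\in\mathbb R^d$. Each time step moves $\rho x_i$ to position $i+1$ modulo $L$. Position $i$ is measured through $\rho^{-i}X_i^{1/2}$ with unit noise covariance. This is the usual cyclic reformulation of a periodic system [12].

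The ring plant has order $dL$, and its state matrix is $\rho$ times a permutation matrix. Since $Q_t=\operatorname{diag}_i(\rho^{-2i}X_{i+t})$, Equation (1) becomes
$$
J=\sum_{i=0}^{L-1}\operatorname{tr}\left[\Big(\sum_{t=0}^{T_p-1}X_{i+t}\Big)^{-1}\sum_{t=T_p}^{T_p+T_f-1}X_{i+t}\right].\tag{5}
$$
For $d=\rho=T_f=1$ this is the sum in (2). The following lemma shows that no other plants need to be considered.

**Lemma 3.** *The infimum in Problem 2 has the following properties.*

*a) It depends on the horizons only through $\tau=T_f/T_p$. We denote it by $c_\tau(\xi)$.*

*b) It is nondecreasing in $\tau$. It is continuous, nondecreasing and convex in $\xi$.*

*c) It is unchanged if only ring plants with $\rho^{2T_p}=e^\xi$ and all $X_i>0$ are allowed.*

By part c), $c_\tau(0)$ is exactly the infimum of $J/n$ over undamped plants. By part b), $J\ge n\,c_\tau(0)$ for every plant with $|\det A|\ge1$.

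### B. When Parameter Counting Is a Lower Bound

Write $\tau=m+\sigma$, with $m$ an integer and $0\le\sigma<1$. Two single-output plants give upper bounds on $c_\tau$.

The first is the comb of order $T_p$, whose free response satisfies $y(t+T_p)=e^{\xi/2}y(t)$. The second is the first-order plant with pole $e^{\xi/(2T_p)}$. By (1), their values of $J/n$ are respectively
$$
\alpha(\xi)=\sum_{j=1}^me^{j\xi}+\sigma e^{(m+1)\xi},\qquad
\beta(\xi)=e^\xi\,\frac{e^{\tau\xi}-1}{e^\xi-1}.\tag{6}
$$
Both take the value $\tau$ at $\xi=0$. When their slopes there differ, a decaying comb combined with a growing first-order plant does better than either. Lemma 3c) transfers this gain to undamped plants.

**Theorem 4.** *a) If $\tau$ is an integer then $c_\tau(\xi)=\sum_{j=1}^\tau e^{j\xi}$. In particular $c_\tau(0)=\tau$.*

*b) If $\tau=m+\sigma$ with $0<\sigma<1$, then*
$$
m+2^\sigma-1\le c_\tau(0)<\tau .
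$$

The horizons $T_p=T_f=40$ used in [1] belong to case a).

### C. A Past Window of Twice the Horizon

The errors at two complementary horizons cannot both be small. When the two horizons coincide, the resulting bound is exact.

**Theorem 5.** *For every plant with growth $\xi$ and every integer $0<s<T_p$,*
$$
J(T_p,s)+J(T_p,T_p-s)\ge2n\,\psi(\xi).\tag{7}
$$
*Furthermore $c_{1/2}(\xi)=\psi(\xi)$ for all $\xi$. In particular, for each $T_f\ge1$,*
$$
\inf_{\text{undamped plants}}\frac{J(2T_f,T_f)}{n}=\frac\gamma2=0.49456\ldots,
$$
*where the order and the number of outputs are unrestricted.*

This solves Problem 2 for $T_p=2T_f$ at every level of damping or instability.

## IV. Long Past Windows

For one-step prediction, Theorem 4 gives $T_pJ/n\ge T_p(2^{1/T_p}-1)=\ln2+O(1/T_p)$ for undamped plants. The true correction is much larger.

The reason is as follows. To come close to $\ln2$, a single sample must add little information in any direction, and adjacent windows must carry nearly the same information. In addition, lengthening the window to almost $2T_p$ must not improve the prediction. The proof shows that the first two requirements conflict with the third.

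**Theorem 6.** *For all integers $T\ge1$ and $1\le\ell\le(T+1)/2$,*
$$
\frac{\ln2}{T}\left(1+\frac1{9\sqrt T+16}\right)\le c_{1/T}(0)\le\frac{\ell\,(2^{1/\ell}-1)}{T+1-\ell}.\tag{8}
$$
*The upper bound comes from an undamped ring plant with $d=1$ and $\ell$ sensors. Consequently, as $\tau\to0$,*
$$
\frac19-o(1)\le\frac1{\sqrt\tau}\left(\frac{c_\tau(0)}{\tau\ln2}-1\right)\le\sqrt{2\ln2}+o(1).\tag{9}
$$

Let $\hat b_k$ be defined as in (2), but for positive definite matrices of any size, with summands $\operatorname{Tr}[(X_i+\dots+X_{i+k-1})^{-1}X_{i+k}]$. Equation (5) and Lemma 3c) give $k\,c_{1/k}(0)=\hat b_k\le b_k$. The sequence behind the upper bound in (8) is scalar, and an arbitrarily small perturbation makes it positive. Theorems 5 and 6 therefore have the following consequence.

**Corollary 7.** *We have $\hat b_2=\gamma$, so Drinfeld's theorem holds for matrices with the same constant. As $k\to\infty$, both $b_k$ and $\hat b_k$ equal $\ln2+\Theta(k^{-1/2})$.*

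This closes the gap in (4), and improves the lower bound there for large $k$.

### A. Numerical demonstration

Take a ring of six scalar states with $\rho=1$ and unit sensors at two adjacent positions. For $T_p=7$ and $T_f=1$, Equation (5) gives $J=\frac12+\frac13=\frac56$. This is already below the parameter count of $\frac67$.

The table evaluates the bounds on the least value of $T_pJ/n$ for undamped plants and $T_f=1$. Parameter counting would give 1 in every row.

| $T_p$ | $T_p(2^{1/T_p}-1)$ | Lower bound in (8) | Upper bound in (8) | Sensors $\ell$ |
|---|---|---|---|---|
| 40 | 0.6991 | 0.7026 | 0.8182 | 4 |
| 400 | 0.6937 | 0.6966 | 0.7338 | 12 |
| 10000 | 0.6931 | 0.6939 | 0.7014 | 59 |

## V. Conclusions

With noise-free model data, the horizon ratio sets a floor on the SMM prediction error per undamped pole. Relative to parameter counting, no choice of plant or sensors gains anything when $T_p$ divides $T_f$. The possible gain is about 1.1% when $T_p=2T_f$, and it tends to $1-\ln2\approx31\%$ for long windows. For Gaussian noise and unrestricted initial states, regularisation cannot lower these floors in the worst case.

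Some questions remain open. We have not determined $c_\tau(0)$ for other ratios, nor the coefficient between the two bounds in (9). The lower bounds hold for any number of outputs, but the plants that approach them at non-integer ratios have many outputs. The best single-output constants may be larger.

## Appendix

Adding the outputs $\sqrt\eta\,x$, with unit noise covariance, replaces $Q_0$ by $Q_0+\eta I$. This leaves $\xi$ unchanged, and $J$ is continuous at $\eta=0$. We may therefore assume $Q_0>0$ where convenient.

### A. Proof of Lemma 1

Subtract the known forced response and scale the outputs by $\Sigma_v^{-1/2}$. The measurements become $O_px+e$, where $x$ is the state at the start of the window and $\operatorname{cov}(e)=I$. The quantity to be predicted becomes $O_fx$. Here
$$
O_p^\top O_p=W[0,T_p)=:W_p,\qquad O_f^\top O_f=W[T_p,T_p+T_f)=:W_f .
$$
By the Gauss–Markov theorem the BLUE has covariance $O_fW_p^{-1}O_f^\top$, which gives (1).

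For Gaussian noise and the prior $x\sim\mathcal N(0,\kappa I)$, the least Bayes risk is $\operatorname{tr}((W_p+\kappa^{-1}I)^{-1}W_f)$. This bounds the worst-case risk of every predictor from below, and it tends to $J$ as $\kappa\to\infty$. $\Box$

### B. Proof of Lemma 3

*a)* Let $k\ge1$ be an integer. The plant $(A,Q_0)$ with horizons $(kT_p,kT_f)$ has the same $J$, $n$ and $\xi$ as the plant $(A^k,W[0,k))$ with horizons $(T_p,T_f)$.

Conversely, given a plant with horizons $(T_p,T_f)$, form the plant
$$
(x_1,\dots,x_k)\mapsto(x_2,\dots,x_k,Ax_1),\qquad y=Cx_1 .
$$
It interleaves $k$ independent copies of the original. With horizons $(kT_p,kT_f)$ it has error $kJ$, order $kn$ and the same $\xi$. The two infima are therefore equal.

*b)* Write two ratios with a common $T_p$. By (1), $J$ is nondecreasing in $T_f$, which gives monotonicity in $\tau$.

Replacing $A$ by $aA$, with $a\ge1$, multiplies $Q_t$ by $a^{2t}$. It therefore multiplies $J$ by a factor between 1 and $a^{2(T_p+T_f)}$. This scaling is a bijection between plants of growth $\xi$ and plants of growth $\xi+2T_p\ln a$. Hence
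$$
c_\tau(\xi)\le c_\tau(\xi+h)\le e^{(1+\tau)h}c_\tau(\xi)\qquad(h\ge0),
$$
which gives monotonicity and continuity in $\xi$.

Given plants of orders $n_1$ and $n_2$, take the direct sum of $n_2$ copies of the first and $n_1$ copies of the second. This averages both $\xi$ and $J/n$. So $c_\tau$ is midpoint convex and, being continuous, convex.

*c)* Take a plant with $Q_0>0$ and put $\rho=|\det A|^{1/n}$. Choose $\kappa\ge1$ with $Q_1\le\kappa Q_0$. Then $Q_{t+1}\le\kappa Q_t$ for all $t$, in any state coordinates.

Fix $N>T_p+T_f$, and choose coordinates in which $Q_0=I$ and $Q_N$ is diagonal. Let $S$ be the cyclic permutation matrix of size $n$, and put $M=SQ_N^{1/2}$. Then
$$
M^\top M=Q_N,\qquad M^n=(\det Q_N)^{1/2}I=\rho^{nN}I .
$$
Define
$$
X_{jN+t}=(M^j)^\top Q_tM^j,\qquad j\in\mathbb Z,\quad 0\le t\le N .
$$
The two definitions at multiples of $N$ agree. With $L=nN$ we have $X_{i+L}=\rho^{2L}X_i$ and $0<X_{i+1}\le\kappa X_i$ for all $i$.

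Consider (5) for this ring plant. A term whose indices lie within one segment $[jN,(j+1)N]$ equals the error $J$ of the original plant, by congruence. There are at most $n(T_p+T_f)$ other terms, and each is at most $nT_f\kappa^{T_f}$. The ring plant has order $nL$, so its error per pole tends to $J/n$ as $N\to\infty$. $\Box$

### C. Proof of Theorem 4

Write $T=T_p$. The matrix $W[0,T)^{-1}W[t,t+T)$ has positive eigenvalues with product $|\det A|^{2t}$. The arithmetic–geometric mean inequality gives
$$
\operatorname{Tr}\left(W[0,T)^{-1}W[t,t+T)\right)\ge e^{\xi t/T}.\tag{10}
$$
Summing over $t=T,2T,\dots,\tau T$ gives the lower bound in *a)*. The comb in (6) attains it.

For *b)*, differentiating (6) gives $\alpha'(0)-\beta'(0)=\sigma(1-\sigma)/2$. By convexity,
$$
c_\tau(0)\le\tfrac12\big(\alpha(-h)+\beta(h)\big)=\tau-\tfrac14\sigma(1-\sigma)h+O(h^2).
$$
This is less than $\tau$ for small $h>0$.

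For the lower bound let $|\det A|=1$. For $t\ge T$ the quantity $f(t)=\frac1n\ln\det W[j,j+t)$ does not depend on $j$. Its increments
$$
\delta_t=f(t+1)-f(t)=\tfrac1n\ln\det\left(I+Q_0^{1/2}W[-t,0)^{-1}Q_0^{1/2}\right)\tag{11}
$$
are nonincreasing, because $W[-t,0)$ increases with $t$.

For adjacent windows $V=W[j,j+T)$ and $V'=W[j+T,j+2T)$, put
$$
Z=(V+V')^{-1/2}(V-V')(V+V')^{-1/2}.
$$
Then $\det V\det V'=\det(V+V')^2\det\big((I-Z^2)/4\big)$, and so
$$
f(2T)-f(T)-\ln2=-\tfrac12\operatorname{Tr}\ln(I-Z^2)\ge\tfrac12\|Z\|^2\ge0 .\tag{12}
$$

Let $s=\sigma T$. The monotonicity of $\delta_t$ and (12) give $f(T+s)-f(T)\ge\sigma\ln2$. Using the arithmetic–geometric mean inequality again,
$$
1+J(T,s)/n=\operatorname{Tr}\left(W[0,T)^{-1}W[0,T+s)\right)\ge2^\sigma .
$$
The rest of the future horizon consists of $m$ blocks of length $T$. By (10), each adds at least 1 to $J/n$. $\Box$

### D. Proof of Theorem 5

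We use the trace rearrangement inequality [13, Ch. 9]: if $X,Y\ge0$ have eigenvalues $x_1\ge\dots\ge x_n$ and $y_1\le\dots\le y_n$, then $\operatorname{tr}(XY)\ge\sum_ix_iy_i$.

Assume $Q_0>0$, write $T=T_p$, and put
$$
H_1=W[0,s),\quad H_2=W[s,T),\quad H_3=W[T,T+s),\quad H_4=W[T+s,2T).
$$
By (1) and a time shift,
$$
J(T,s)=\operatorname{tr}\big((H_1+H_2)^{-1}H_3\big),\qquad J(T,T-s)=\operatorname{tr}\big((H_2+H_3)^{-1}H_4\big).
$$

Let $r_1\ge\dots\ge r_n$ be the eigenvalues of $H_1^{-1}H_2$. A shift by $T$ shows that they are also the eigenvalues of $H_3^{-1}H_4$. Let $q_1\le\dots\le q_n$ be the eigenvalues of $H_2^{-1}H_3$, and put $p_i=r_iq_i$. Then
$$
\prod_ip_i=\det H_3/\det H_1=e^{n\xi}.
$$

In coordinates where $H_2=I$, the matrices $(H_1+H_2)^{-1}$ and $H_3$ have eigenvalues $r_i/(1+r_i)$ and $q_i$. In coordinates where $H_3=I$, the matrices $(H_2+H_3)^{-1}$ and $H_4$ have eigenvalues $q_i/(1+q_i)$ and $r_i$. The rearrangement inequality gives
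$$
J(T,s)+J(T,T-s)\ge\sum_ip_i\left(\frac1{1+r_i}+\frac1{1+q_i}\right)=\sum_ip_i\left(1+\frac{1-p_i}{1+r_i+q_i+p_i}\right).
$$

The next step is Drinfeld's. If $p_i\le1$, the $i$-th term is at least $p_i$. If $p_i>1$, then $r_i+q_i\ge2\sqrt{p_i}$ shows that it is at least $2p_i/(1+\sqrt{p_i})$. By (3), it is at least $2\psi(\ln p_i)$ in both cases. Jensen's inequality now gives (7).

Taking $T=2s$ gives $c_{1/2}\ge\psi$. For $\tau=1/2$, the functions in (6) are the two functions in (3). The function $c_{1/2}$ is convex and lies below both, so $c_{1/2}\le\psi$. The statement about undamped plants follows from Lemma 3. $\Box$

### E. Proof of Theorem 6

*Upper bound.* Put $L=T+1-\ell\ge\ell$. Define an $L$-periodic scalar sequence by
$$
X_i=2^{(i+1)/\ell}-2^{i/\ell}\quad(0\le i<\ell),\qquad X_i=0\quad(\ell\le i<L).
$$
Each period sums to 1. For $0\le i<\ell$, the $T$ indices preceding $i$ include $-L,\dots,i-1$. The corresponding entries sum to $1+(2^{i/\ell}-1)=2^{i/\ell}$. So (5) has $\ell$ nonzero terms, each at most $2^{1/\ell}-1$. The plant has order $L$, which gives the upper bound in (8).

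*Lower bound.* Let $|\det A|=1$, $T_p=T$ and $T_f=1$. Put
$$
V_1=W[-3T,-2T),\qquad V_2=W[-2T,-T),\qquad V_3=W[-T,0),
$$
and choose coordinates in which $V_1+V_2+V_3=I$. Let
$$
P=V_3^{-1/2}Q_0V_3^{-1/2},\qquad \Lambda=P(I+P)^{-1},\qquad \mu=\operatorname{Tr}P=J/n .
$$
With $f$ and $\delta_t$ as in Appendix C, we have $\delta_T=\operatorname{Tr}\ln(I+P)$. The excess $\epsilon=T\mu-\ln2$ is the sum of the three nonnegative terms
$$
\epsilon_1=T(\mu-\delta_T),\qquad \epsilon_2=\sum_{t=T}^{2T-1}(\delta_T-\delta_t),\qquad \epsilon_3=f(2T)-f(T)-\ln2 .
$$
We will use the fact that
$$
\|V^{1/2}XV^{1/2}\|\le\|X\|\qquad\text{whenever }0\le V\le I.\tag{13}
$$

*Step 1: single samples are small.* For $p\ge0$,
$$
p-\ln(1+p)=\int_0^p\frac{v\,dv}{1+v}\ge\frac{p^2}{2(1+p)} .
$$
Applying this to the eigenvalues of $P$ gives
$$
\|\Lambda\|^2\le\operatorname{Tr}(P-\Lambda)\le2\epsilon_1/T .\tag{14}
$$
For $-2T\le t<0$, put $V=W[t-T,t+1)\le I$. By a time shift, $V^{-1/2}Q_tV^{-1/2}$ has the same eigenvalues as $\Lambda$. Hence (13) and (14) give
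$$
\|Q_t\|\le\sqrt{2\epsilon_1/T}.
$$

*Step 2: adjacent windows are close.* Both $V_1+V_2$ and $V_2+V_3$ are at most $I$. So (12) and (13) give
$$
\|V_1-V_2\|\le\sqrt{2\epsilon_3},\qquad\|V_3-V_2\|\le\sqrt{2\epsilon_3}.
$$

*Step 3: a slightly shortened window is still informative.* Fix an integer $1\le s\le T$ and put $U=W[-2T,-2T+s)$. Since $V_1+V_2+V_3=I$,
$$
6(V_2-U)-3V_3=I-E,\qquad\text{where}\quad E=(V_1-V_2)+4(V_3-V_2)+6U .
$$
Steps 1 and 2 give
$$
\|E\|\le5\sqrt{2\epsilon_3}+6s\sqrt{2\epsilon_1/T}.\tag{15}
$$

The matrix $I-E$ has at most $n\|E\|^2$ negative eigenvalues. By Sylvester's law of inertia, the matrix
$$
K=V_3^{-1/2}(V_2-U)V_3^{-1/2}\ge0
$$
has at most that many eigenvalues below $1/2$. Let $\Pi$ be the orthogonal projector onto the corresponding eigenspaces. Then
$$
\|\Pi\|\le\|E\|,\qquad(I+K)^{-1}\le\tfrac23I+\tfrac13\Pi .
$$

*Step 4: the longer window improves the prediction.* We have $W[-2T+s,0)=V_3+V_2-U$. Using (11), the inequality $\ln(1+p)\le p$, and then the Cauchy–Schwarz inequality,
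$$
\delta_{2T-s}\le\operatorname{Tr}\big((I+K)^{-1}P\big)\le\tfrac23\mu+\tfrac13\operatorname{Tr}(\Pi P)\le\tfrac23\mu+\tfrac13\big(\|\Pi\|\,\|\Lambda\|+\operatorname{Tr}(P-\Lambda)\big).
$$
Substituting (14) and (15) gives
$$
3T\delta_{2T-s}\le2T\mu+10\sqrt{T\epsilon_1\epsilon_3}+(12s+2)\epsilon_1 .
$$

On the other hand, each of the last $s$ terms of $\epsilon_2$ is at least $\delta_T-\delta_{2T-s}$. Therefore
$$
3T\delta_{2T-s}\ge3T\mu-3\epsilon_1-(3T/s)\,\epsilon_2 .
$$
Combining the last two inequalities,
$$
T\mu\le(12s+5)\epsilon_1+(3T/s)\,\epsilon_2+5\sqrt T\,(\epsilon_1+\epsilon_3).
$$

Choose $s=\lceil\sqrt T/3\rceil$. Then $12s\le4\sqrt T+12$ and $3T/s\le9\sqrt T$, so
$$
\ln2+\epsilon=T\mu\le(9\sqrt T+17)\,\epsilon .
$$
Thus $\epsilon\ge\ln2/(9\sqrt T+16)$, which is the lower bound in (8).

*Asymptotics.* For $\ell=\lceil\sqrt{T\ln2/2}\,\rceil$, the upper bound in (8) equals
$$
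\frac{\ln2}{T}\left(1+\sqrt{\frac{2\ln2}{T}}+O(1/T)\right).
$$
This proves (9) for $\tau=1/T$. If $1/(T+1)\le\tau\le1/T$, then $c_\tau(0)$ lies between $c_{1/(T+1)}(0)$ and $c_{1/T}(0)$ by Lemma 3b). Both $1/(T+1)$ and $1/T$ equal $\tau(1+O(\tau))$, so (9) holds in general. $\Box$
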